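\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{Strongly Consistent Order Determination of Markov Decision Processes from Adaptively Collected Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of a Markov decision process tells a reinforcement learning method how much history to keep. For continuous states, the estimator of Ye, Zhu and Zhu (2024) converges in probability to the true order. It requires a stationary policy, geometric ergodicity, an upper bound on the order, and nuisance estimators with a given rate. We construct an explicit estimator that needs none of these and is almost surely correct from some time on. The transition kernel may be H\"older continuous with unknown exponent and constant, and the data may be one trajectory of a history-dependent policy. If every state-action window is approached infinitely often, no rate of exploration is needed. On a general unknown support, any rate specified in advance suffices. For $\epsilon_t$-greedy data, an order $k\ge2$ can be determined if and only if $\sum_t\epsilon_t^k=\infty$. For known smoothness, the estimator detects local models at the minimax rate. Finally, we prove that ergodicity cannot replace the exploration conditions: no estimator separates orders one and two for all stationary ergodic real-valued chains with Lipschitz kernels.
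\end{abstract}

\section{Introduction}

Reinforcement learning builds decision rules from records of an agent acting in an environment. Its usual model, the Markov decision process (MDP), postulates that the last $k_0$ state-action pairs determine the law of the next state. Methods based on the Bellman equation need a state that contains these pairs, and each superfluous pair raises the dimension of the problem. The order $k_0$ therefore has to be learned.

The order belongs to the environment, but the data also depend on the agent. Clinicians revise their practice, and learning algorithms update their policies while exploring less and less. Such records need not be stationary or mixing, even when the environment never changes.

Order estimation is well understood for discrete chains without control. \citet{cs} proved strong consistency of BIC on finite alphabets with no upper bound on the order, and \citet{mwa} treated all stationary ergodic processes on countable alphabets. For continuous states, \citet{ct} estimated the order of the conditional mean of a stationary mixing series, and \citet{nielsen} allowed nonstationarity in linear autoregressions. Tests of the Markov assumption based on conditional characteristic functions were developed by \citet{ch}, \citet{shi} and \citet{zhou}. Regression functions and transition densities can be estimated without mixing when the order is given \citep{dg,brh}. For independent observations, conditional independence is consistently testable under equicontinuity \citep{boeken}, but not under continuity alone \citep{suth}.

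The closest result to ours is Theorem 4 of \citet{yzz}, which shows that a ridge-ratio estimator converges in probability to the order of an MDP. It has three restrictions. First, the policy and the process must be stationary, and the process must be geometrically ergodic. Second, the user must supply an upper bound on the order. Third, conditional characteristic functions must be learned on separate trajectories at an assumed rate.

We remove these restrictions and obtain almost sure convergence (Theorem~\ref{thm:main}). The procedure has two steps. We first measure how rough the transition kernel would have to be if it depended on only $k$ lags. For $k\ge k_0$ this roughness stays bounded under every policy. For $k<k_0$ it diverges if the policy explores enough. We then minimize the roughness plus a linear penalty in $k$. In place of a learning rate, we assume a modulus of continuity weaker than every H\"older condition. These two assumptions are not comparable, so Proposition~\ref{prop:learn} also gives a version for learned nuisance functions.

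Several ingredients are borrowed. Selecting an order through difference quotients goes back, for deterministic systems, to the Lipschitz quotients of \citet{ha} and the false nearest neighbours of \citet{kba}. \citet{ps} used a maximum over contexts for finite alphabets. Normalizing by occupation counts follows \citet{dg}, and using all scales with scale-dependent thresholds follows \citet{ds}. What is new, to our knowledge, is the noise-corrected quotient, its strong consistency under adaptive policies, and the matching limits on exploration, signal strength and dependence.

Section~\ref{sec:pre} defines the model and the roughness statistic. Section~\ref{sec:signal} gives the estimator and the main theorem. Section~\ref{sec:schemes} treats particular sampling schemes and local models, and Section~\ref{sec:limits} contains the impossibility results. All proofs are in the appendix.

\section{Distinguishing the Markov Assumption}\label{sec:pre}

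\subsection{The Markov Assumption}

Let $S_t\in\R^p$ be the state, $A_t\in\R$ the action, and $d=p+1$. The pairs $X_t=(S_t,A_t)$ take values in a Borel set $\cX\subset\R^d$, which need not be known. An element of $\cX^m$ is called a \emph{window}, and its entries are listed from the most recent to the oldest. We write $|z-z'|_k$ for the sup-norm distance between the first $k$ entries of $z$ and $z'$.

The data consist of one or several trajectories. We number their transitions $i=1,2,\dots$ in order of collection. If transition $i$ occurs at time $t=t_i$ of its trajectory, we put
\[
Y_i=S_{t+1},\qquad Z_i^{(m)}=(X_t,\dots,X_{t-m+1}),\quad m\le t_i .
\]
Let $\cF_{i-1}$ contain everything observed before $Y_i$, including $t_i$ and the current action. After $n$ transitions, the longest available window has length $T_n=\max_{i\le n}t_i$.

\begin{itemize}
\item[(H1)] There is a kernel $\cP$ from $\cX^{k_0}$ to $\R^p$ such that
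\[
\Pr(Y_i\in\cdot\mid\cF_{i-1})=\cP(\cdot\mid Z_i^{(k_0)})\quad\text{on }\{t_i\ge k_0\}.
\]
The integer $k_0\ge1$ is minimal: if $k_0>1$, there are two windows that differ only in their oldest entry and have different kernels.
\end{itemize}

This corresponds to (A1) and (A2) of \citet{yzz}. It places no restriction on the actions or on the initial laws.

Let $\gamma$ be the standard normal law on $\R^p$, and regard $\mathbb H=L^2(\gamma;\mathbb C)$ as a real Hilbert space. Define $\phi(y)\in\mathbb H$ by $\phi(y)(\mu)=\exp(\mathrm i\mu^\top y)$, so that $\langle\phi(y),\phi(y')\rangle=\exp(-\|y-y'\|_2^2/2)$. The conditional characteristic function
\[
g(z)=\int\phi(y)\,\cP(dy\mid z)
\]
determines $\cP(\cdot\mid z)$. On longer windows, $g$ acts on the first $k_0$ entries. Fix a continuous nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(u)>0$ for $u>0$.

\begin{itemize}
\item[(H2)] For some finite $L$, $\|g(z)-g(z')\|\le L\,\omega(|z-z'|_{k_0})$ for all $z,z'\in\cX^{k_0}$.
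\end{itemize}

From now on $L$ is the smallest such constant; it is unknown. Our default modulus is
\[
\omega_0(u)=1/\log(e+1/u).
\]
Since $\phi$ is bounded and Lipschitz, (H2) holds with $\omega_0$ for every kernel that is H\"older continuous in total variation or Wasserstein distance, whatever the exponent and the constant. Model 1 of \citet{yzz} is an example. No density is needed, and the policy may be discontinuous.

\subsection{An Equivalent Condition and Its Empirical Form}

For $k\ge1$, $m=\max(k,k_0)$ and $\cZ\subset\cX^m$, define the \emph{roughness}
\[
R^{(k)}(\cZ)=\sup_{z,z'\in\cZ}\frac{\|g(z)-g(z')\|}{\omega(|z-z'|_k)} .
\]
We use the conventions $0/0=0$, $x/0=\infty$ for $x>0$, and $\sup\emptyset=0$. A measure $\nu$ on windows \emph{identifies the order} if $k_0=1$, or if $g$ is not $\nu$-almost everywhere equal to a Borel function of the first $k_0-1$ entries. For the law of a stationary process, this just says that the process does not have a smaller order.

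\begin{theorem}\label{thm:equiv}
Assume (H1) and (H2).
\begin{enumerate}
\item $R^{(k)}(\cX^m)=\infty$ for $k<k_0$, and $R^{(k)}(\cX^m)=L$ for $k\ge k_0$.
\item If a probability $\nu$ on $\cX^{k_0}$ identifies the order and $\nu(\cZ)=1$, then $R^{(k)}(\cZ)=\infty$ for $k<k_0$.
\end{enumerate}
\end{theorem}

The $k$-order Markov assumption is thus equivalent to finite roughness. We estimate the roughness from local averages. A \emph{cell} of depth $m\ge1$ and level $l\ge0$ is a cube
\[
B=\prod_{j=1}^{dm}\big[w_j2^{-l},(w_j+1)2^{-l}\big),\qquad w\in\mathbb Z^{dm}.
\]
Its weight is $x_B=m+l+2\sum_j\log(3+|w_j|)$, which exceeds $4$. Since $\sum_{w\in\mathbb Z}(3+|w|)^{-2}<1$ and $\sum_{m\ge1,\,l\ge0}e^{-m-l}<1$, we have $\sum_Be^{-x_B}<1$.

Transition $i$ \emph{visits} $B$ if $t_i\ge m$ and $Z_i^{(m)}\in B$. Let $v_n(B)$ be the number of visits among the first $n$ transitions, and let $\hat g_n(B)$ be the average of $\phi(Y_i)$ over these visits. Put
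\[
e(B,v)=\sqrt{\frac{8\{x_B+2\log(2v)\}}{v}},\qquad e_n(B)=e(B,v_n(B)),\qquad
\rho_k(B,B')=\sup_{z\in B,\,z'\in B'}|z-z'|_k .
\]
The function $e(B,\cdot)$ decreases on $[1,\infty)$. The roughness statistic is
\begin{equation}\label{eq:Pi}
\Pi_n^{(k)}=\sup_{B,B'}\frac{\big[\,\|\hat g_n(B)-\hat g_n(B')\|-e_n(B)-e_n(B')\,\big]_+}{\omega(\rho_k(B,B'))+e_n(B)+e_n(B')},
\end{equation}
where $B$ and $B'$ range over the visited cells of depth at least $k$. It is nonincreasing in $k$.

A cell contributes to \eqref{eq:Pi} only if $e_n(B)<2$, which forces its depth and level to be below $n/2$. Hence at most $n^3$ cells matter. The norms are computed from the Gaussian Gram matrix of $Y_1,\dots,Y_n$.

An order cannot be detected unless the data reach the windows where the oldest lag matters. We give two alternative exploration conditions. Call a window \emph{recurrent} if every cell containing it is visited infinitely often, and let $\cZ_m$ be the random set of recurrent windows in $\cX^m$.

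\begin{itemize}
\item[(H3)] $\sup_nT_n\ge k_0$, and $\cZ_m=\cX^m$ for every integer $m\le\sup_nT_n$.
\item[(H4)] Possibly on an enlarged probability space, there are i.i.d.\ windows $V_1,V_2,\dots$ in $\cX^{k_0}$ whose law identifies the order, and random integers $M_n\to\infty$, such that $V_1,\dots,V_{M_n}$ occur at distinct indices among $Z_i^{(k_0)}$, $i\le n$.
\end{itemize}

Condition (H3) is a property of the sample path and involves no rate. Condition (H4) says that an i.i.d.\ subsample is hidden somewhere in the data. Its law and its positions are unknown, and it may be a vanishing fraction of the sample. Section~\ref{sec:schemes} shows that geometric ergodicity implies (H4).

\begin{theorem}\label{thm:stat}
Assume (H1) and (H2). There is a random variable $\Xi$, with $\Pr(\Xi>\lambda)\le e^{-4(\lambda^2-1)}$ for $\lambda\ge1$, such that the following hold almost surely.
\begin{enumerate}
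\item $\Pi_n^{(k)}\le\max(L,\Xi-1)$ for all $n$ and all $k\ge k_0$.
\item If every observed window is recurrent, then for all large $n$, $\Pi_n^{(k)}\le L$ for all $k\ge k_0$.
\item $\liminf_n\Pi_n^{(k)}\ge R^{(k)}(\cZ_{\max(k,k_0)})$ for every $k$.
\item Under (H4), there are constants $a,\kappa>0$ such that, for $k<k_0$ and all sufficiently large $M_n$,
\[
\Pi_n^{(k)}\ge\frac{\kappa}{\omega(M_n^{-a})+M_n^{-a}} .
\]
\end{enumerate}
\end{theorem}

\section{Signal Function and Statistic for Order Determination}\label{sec:signal}

Under (H3), Theorems~\ref{thm:equiv} and~\ref{thm:stat} show that $\Pi_n^{(k)}$ tends to infinity before $k_0$, and to the same limit $L$ at all available orders from $k_0$ on. For any $c>0$, the signal function
\[
\Omega(k)=\begin{cases}\infty,&k<k_0,\\ L+ck,&k\ge k_0,\end{cases}
\]
has its unique minimum at $k_0$. Given a penalty $c_n>0$, we therefore define
\begin{equation}\label{eq:khat}
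\Omega_n^{(k)}=\Pi_n^{(k)}+c_nk,\qquad
\hat k_n=\text{the smallest minimizer of }\Omega_n^{(k)}\text{ over }1\le k\le T_n .
\end{equation}
The search covers every order for which there are data.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2).
\begin{enumerate}
\item Let $c_n\equiv c$ be any positive constant. Almost surely on the event (H3), $\hat k_n=k_0$ for all large $n$.
\item Assume (H4). Suppose that, almost surely, $c_n\to\infty$ and $c_n\{\omega(M_n^{-a})+M_n^{-a}\}\to0$ for every $a>0$. For $\omega=\omega_0$, the latter condition reads $c_n=o(\log M_n)$. Then almost surely $\hat k_n=k_0$ for all large $n$.
\item Let $c_n\equiv c\ge L$. Under every policy,
\[
\Pr(\hat k_n>k_0\text{ for some }n)\le e^{-4c^2}.
\]
If the data are one stationary ergodic trajectory whose law identifies the order, then almost surely $\hat k_n=k_0$ for all large $n$.
\end{enumerate}
\end{theorem}

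\begin{remark}
Part 1 needs no tuning and allows arbitrarily long gaps between exploratory episodes. A constant penalty suffices because superfluous lags do not lower the limit of $\Pi_n^{(k)}$. In part 2, any divergent lower bound on $M_n$ yields a valid penalty. For example, take $\omega=\omega_0$ and let $c_n=1+\log^*n$, where $\log^*$ is the iterated logarithm function. This one choice works whenever $M_n$ eventually exceeds some fixed iterate $\log\cdots\log n$.
\end{remark}

The rule \eqref{eq:khat} also works when (H2) is replaced by a learning assumption. Consider $N\ge2$ i.i.d.\ stationary trajectories of length $T>k_0$. Let $g_k(Z^{(k)})=\E[\phi(Y)\mid Z^{(k)}]$. Fit an estimator $\tilde g_k$ on half of the trajectories, and let $\varepsilon_k$ be the expectation of $\|\tilde g_k-g_k\|$ under the stationary law, given that half. On the $n$ transitions of the other half, compute
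\[
\tilde\Pi_n^{(k)}=\frac1{r_n}\sum_{B:\ \mathrm{depth}\ge k}e^{-x_B}\Big\|\frac1n\sum_{i\text{ visits }B}\big\{\phi(Y_i)-\tilde g_k(Z_i^{(k)})\big\}\Big\|,
\]
where $r_n\ge n^{-1/2}$ is any sequence tending to zero.

\begin{proposition}\label{prop:learn}
Assume (H1), and let the stationary law identify the order. Suppose that $\varepsilon_{k_0}=O_p(r_n)$, that $\varepsilon_k=o_p(1)$ for $k<k_0$, and that $c_n\to\infty$ with $c_nr_n\to0$. Then \eqref{eq:khat}, with $\tilde\Pi$ in place of $\Pi$, selects $k_0$ with probability tending to one as $N\to\infty$. If the process is ergodic, the same holds as $T\to\infty$.
\end{proposition}

Assumption (A6) of \citet{yzz} is used in their proof uniformly over frequencies. In that form, or integrated against $\gamma$, it gives $r_n=(\log n)^{-1/2}$. For a fixed model, Proposition~\ref{prop:learn} therefore gives their conclusion under weaker conditions. The learning rate is arbitrary, and neither mixing nor an upper bound on the order is needed.

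\section{Sampling Schemes and Local Models}\label{sec:schemes}

In the next two corollaries, (H1) and (H2) hold with $\omega=\omega_0$. The first covers the stationary, geometrically ergodic setting of \citet{yzz}, as well as periodic and null recurrent chains.

\begin{corollary}\label{cor:harris}
Suppose that, for some $m\ge k_0$, the $m$-windows of a trajectory form a Harris recurrent Markov chain whose invariant measure identifies the order.
\begin{enumerate}
\item For one trajectory with any initial law, (H4) holds. For large $n$, $M_n$ is at least a constant multiple of the number of visits to a fixed small set.
\item If the chain is positive recurrent, every penalty with $c_n\to\infty$ and $c_n=o(\log n)$ is strongly consistent. This also holds for $N$ i.i.d.\ stationary trajectories of length $T>k_0$, along any nondecreasing sequence $(N,T)$ with $NT\to\infty$.
\end{enumerate}
\end{corollary}

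Next consider one trajectory of an $\epsilon_t$-greedy learner. The states lie in $[0,1)^p$, and their conditional densities given the past are bounded below by some $\beta>0$. The action set $\mathcal A$ is finite with at least two elements, and $\cX=[0,1)^p\times\mathcal A$. At time $t$ the action is uniform with probability $\epsilon_t$, and otherwise it is an arbitrary function of the past. The schedule $\epsilon_t\in(0,1]$ is known and nonincreasing.

\begin{corollary}\label{cor:greedy}
There is a penalty, depending only on the schedule, for which $\hat k_n$ is strongly consistent whenever $\sum_t\epsilon_t^{k_0}=\infty$. Conversely, if $k\ge2$ and $\sum_t\epsilon_t^k<\infty$, no estimator is consistent in probability for all such models of orders $1$ and $k$.
\end{corollary}

We turn to local models. Let $\cX=[0,1)^d$, $k_0\ge2$, and $\omega(u)=u^s$ with $0<s\le1$. Suppose that the first $n$ windows of length $k_0$ contain $M$ i.i.d.\ uniform windows, in the sense of (H4). Define the effect of the oldest lag and the critical rate by
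\[
\Delta(g)=\sup\{\|g(z)-g(z')\|:|z-z'|_{k_0-1}=0\},\qquad
\Delta_M=\Big(\frac{\log M}{M}\Big)^{s/(2s+dk_0)} .
\]

\begin{theorem}\label{thm:local}
\begin{enumerate}
\item There are constants $C$ and $M_0$, depending only on $(s,d,k_0)$, with the following property. Under (H1) and (H2), if $c_n\ge\max(L,1)$ is deterministic, $M\ge M_0$ and $\Delta(g)>Cc_n\Delta_M$, then
\[
\Pr(\hat k_n\ne k_0)\le e^{-4c_n^2}+2/M .
\]
\item For every $L_0>0$ there is $\kappa>0$ with the following property. For each $n\ge k_0M$ there is a sampling scheme as above, a model $P_0$ of order $1$, and finitely many models $P_B$ of order $k_0$ with $\Delta(g)\ge\kappa\Delta_M$, all with $L\le L_0$, such that every estimator $\tilde k$ satisfies
\[
P_0(\tilde k\ne1)+\max_BP_B(\tilde k\ne k_0)\ge1-o(1)
\]
as $M\to\infty$, uniformly in $n$.
\end{enumerate}
\end{theorem}

Together with part 3 of Theorem~\ref{thm:main}, this shows that $\Delta_M$ is the minimax detection rate. It depends on the number $M$ of exploratory windows and not on $n$. The estimator attains it without knowing $k_0$, $M$, or which windows are exploratory.

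\begin{remark}
Theorem 3 of \citet{yzz} states a nearly parametric rate for their statistic. Its proof controls the fluctuation of the squared nuisance error around its mean, while (A6) bounds the mean itself only by $o_p(1/\log(NT))$. We do not rely on that rate or compare local rates with it.
\end{remark}

\section{Limits of Order Determination}\label{sec:limits}

On a countable alphabet, ergodicity suffices for order estimation \citep{mwa}. Part 1 of the next theorem shows that this fails on the real line, even for Lipschitz kernels. Its proof uses a diagonal argument of a familiar kind \citep{mwb,yao}; the particular chains are the new ingredient. Part 2 transfers the construction of \citet{suth} from independent triples to MDPs.

\begin{theorem}\label{thm:limits}
Let $\tilde k_n$ be any sequence of estimators based on one trajectory.
\begin{enumerate}
\item Suppose that $\Pr(\tilde k_n=1)\to1$ for every stationary, irreducible, aperiodic first-order chain on a finite subset of $[0,1]$. Then there is a stationary ergodic chain of order exactly $2$ in $[0,1]$ for which
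\[
\limsup_n\Pr(\tilde k_n=1)=1 .
\]
Its kernel is $2$-Lipschitz in Wasserstein distance, and it satisfies (H3) almost surely.
\item The estimator $\tilde k_n$ is not consistent in probability over all stationary, uniformly ergodic MDPs of order at most $2$ with uniformly continuous kernels.
\end{enumerate}
\end{theorem}

The finite chains in part 1 satisfy (H2), and they satisfy (H4) with $M_n$ proportional to $n$. Hence no single estimator covers both parts 1 and 2 of Theorem~\ref{thm:main}, so the use of two penalties is unavoidable. Likewise, the bound $c\ge L$ in the ergodic case cannot be dropped. Part 2 shows that (H2) cannot be weakened to uniform continuity.

\section{Discussion}

Measuring roughness makes it possible to determine the order almost surely from adaptively collected data. Overestimation is controlled by a martingale inequality that holds under every policy. The policy enters only through the visit counts, which govern underestimation.

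Our results are theoretical. The constants in $e(B,v)$ are conservative, and we have not studied the estimator numerically. Theorem~\ref{thm:local} takes the exponent $s$ as known. We also assume a finite order throughout, so partially observed models with infinite memory are not covered.

\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:equiv}}

For $k<k_0$, the two windows in (H1) have $|z-z'|_k=0$ and different values of $g$, so the roughness is infinite. For $k\ge k_0$, (H2) gives $R^{(k)}(\cX^k)\le L$. Appending the same older entries to two $k_0$-windows leaves their quotient unchanged, so equality holds.

For part 2, suppose that $R^{(k)}(\cZ)<\infty$ for some $k<k_0$. On $\cZ$, the function $g$ is then a uniformly continuous function of the first $k$ entries. Extend that function continuously to the closure of its domain, and by zero elsewhere. The result is Borel and equals $g$ $\nu$-almost everywhere, a contradiction. \qed

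\subsection{Proof of Theorem~\ref{thm:stat}}

We use Theorem 3.5 of \citet{pinelis} in the following form. If $D_1,\dots,D_v$ are martingale differences in a separable Hilbert space and $\|D_j\|\le2$, then
\[
\Pr(\|D_1+\dots+D_v\|\ge r)\le2\exp\{-r^2/(8v)\}.
\]

Fix a cell $B$ of depth at least $k_0$, and let $\tau_j$ be the index of its $j$th visit. Let $D_j=\phi(Y_{\tau_j})-g(Z_{\tau_j}^{(k_0)})$ if $\tau_j<\infty$, and $D_j=0$ otherwise. Since $\{\tau_j=i\}\in\cF_{i-1}$, (H1) makes $(D_j)$ a martingale difference sequence for $(\cF_{\tau_j})$. Put
\[
\xi(B,v)=\frac{\|D_1+\dots+D_v\|}{v\,e(B,v)},\qquad \Xi=\sup_{B,v}\xi(B,v).
\]
For $\lambda\ge1$, using $x_B>4$,
\[
\sum_{B,v}\Pr\{\xi(B,v)>\lambda\}\le\sum_{B,v}2e^{-\lambda^2\{x_B+2\log(2v)\}}
\le e^{-4(\lambda^2-1)}\sum_{B,v}\frac{e^{-x_B}}{2v^2}\le e^{-4(\lambda^2-1)} .
\]
This proves the tail bound, so $\Xi<\infty$ almost surely. Taking $\lambda=1$, the Borel--Cantelli lemma shows that only finitely many pairs $(B,v)$ have $\xi(B,v)>1$.

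Let $\bar g_n(B)$ be the average of $g(Z_i^{(k_0)})$ over the visits to $B$ with $i\le n$. Then
\begin{equation}\label{eq:noise}
\|\hat g_n(B)-\bar g_n(B)\|=\xi(B,v_n(B))\,e_n(B)\le\Xi\,e_n(B).
\end{equation}

\emph{Part 1.} For $k\ge k_0$ and cells of depth at least $k$, (H2) and the triangle inequality give $\|\bar g_n(B)-\bar g_n(B')\|\le L\,\omega(\rho_k(B,B'))$. By \eqref{eq:noise}, the numerator in \eqref{eq:Pi} is at most
\[
\big[L\,\omega(\rho_k(B,B'))+(\Xi-1)\{e_n(B)+e_n(B')\}\big]_+ .
\]
This is at most $\max(L,\Xi-1)$ times the denominator.

\emph{Part 2.} Every cell that is visited at all is now visited infinitely often. So for large $n$, no pair $(B,v_n(B))$ is among the finitely many with $\xi>1$. The argument of part 1 then applies with $1$ in place of $\Xi$.

\emph{Part 3.} Let $z,z'\in\cZ_{\max(k,k_0)}$, and let $B,B'$ be the cells of level $l$ containing them. Then $e_n(B)$ and $e_n(B')$ tend to zero. Also $\|\bar g_n(B)-g(z)\|\le L\,\omega(2^{-l})$, and likewise for $B'$ and $z'$. By \eqref{eq:noise},
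\[
\liminf_n\Pi_n^{(k)}\ge\frac{\big[\|g(z)-g(z')\|-2L\,\omega(2^{-l})\big]_+}{\omega(|z-z'|_k+2^{1-l})}.
\]
Let $l\to\infty$ and take the supremum over $z,z'$.

\emph{Part 4.} By monotonicity it suffices to treat $k=k_0-1\ge1$. For any visited cells of depth $k_0$, \eqref{eq:noise} gives
\begin{equation}\label{eq:lower}
\Pi_n^{(k_0-1)}\ge\frac{\|\bar g_n(B)-\bar g_n(B')\|}{\omega(\rho_{k_0-1}(B,B'))+e_n(B)+e_n(B')}-\Xi-1 .
\end{equation}

Let $\nu$ be the law in (H4). Take $V$ and $V'$ with law $\nu$ that share their first $k_0-1$ entries and are conditionally independent given these entries. If $g(V)=g(V')$ almost surely, then $g(V)$ has zero conditional variance and is a function of the shared entries. This is excluded, so $\Pr(\|g(V)-g(V')\|>2\Delta)>0$ for some $\Delta>0$.

Choose $l_0$ with $2L\,\omega(2^{-l_0})\le\Delta$. There are countably many cells, so two cells $Q,Q'$ of level $l_0$ satisfy
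\[
b:=\Pr\big(V\in Q,\ V'\in Q',\ \|g(V)-g(V')\|>2\Delta\big)>0 .
\]
By (H2), any average of values of $g$ on $Q$ is at distance at least $\Delta$ from any average of its values on $Q'$.

Let $q=d(k_0+1)$ and $l\ge l_0$. Consider the pairs of level-$l$ cells $B\subset Q$, $B'\subset Q'$ that have the same projection on the first $k_0-1$ entries. There are at most $2^{lq}$ such pairs, and on the above event $(V,V')$ lies in one of them. Hence one pair $(B_l,B_l')$ satisfies
\[
\min\{\nu(B_l),\nu(B_l')\}\ge b\,2^{-lq},\qquad \rho_{k_0-1}(B_l,B_l')=2^{-l}.
\]

For a large integer $M$, take $l=\lfloor(\log_2M)/(2q)\rfloor$. The expected number of $V_1,\dots,V_M$ in each of these two cells is at least $b\sqrt M$. By Chernoff's inequality, each count is below $b\sqrt M/2$ with probability at most $\exp(-b\sqrt M/8)$. This is summable in $M$, so almost surely both counts are at least $b\sqrt M/2$ for all large $M$.

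Apply this with $M=M_n$. The two cells lie in a fixed bounded set, so their weights are $O(\log M_n)$. Put $a=1/(3q)<1/4$. For large $M_n$,
\[
e_n(B_l)+e_n(B_l')=O\big(M_n^{-1/4}\sqrt{\log M_n}\big)\le M_n^{-a},\qquad 2^{-l}\le2M_n^{-1/(2q)}\le M_n^{-a}.
\]
Since $\Xi<\infty$, \eqref{eq:lower} gives the claim with $\kappa=\Delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The definition \eqref{eq:khat} and the nonnegativity of $\Pi_n^{(k)}$ give two deterministic facts.
\begin{itemize}
\item[(a)] If $\Pi_n^{(k_0)}\le c_n$, then $\hat k_n\le k_0$. Indeed, $\Omega_n^{(k)}\ge c_n(k_0+1)\ge\Omega_n^{(k_0)}$ for $k>k_0$.
\item[(b)] If in addition $T_n\ge k_0$ and $\Pi_n^{(k)}>c_nk_0$ for all $k<k_0$, then $\hat k_n=k_0$. Indeed, $\Omega_n^{(k)}>c_n(k_0+1)$ for $1\le k<k_0$.
\end{itemize}

\emph{Part 1.} On (H3) every observed window is recurrent, so $\Omega_n^{(k_0)}\le L+ck_0$ for large $n$. This excludes all $k>k_0+L/c$ at once. Only finitely many other candidates $k\ne k_0$ with $k\le\sup_nT_n$ remain. For each of them, Theorem~\ref{thm:equiv} and part 3 of Theorem~\ref{thm:stat} give $\liminf_n\Omega_n^{(k)}\ge\Omega(k)>L+ck_0$.

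\emph{Part 2.} By part 1 of Theorem~\ref{thm:stat}, $\Pi_n^{(k_0)}\le c_n$ for large $n$. By part 4, $\Pi_n^{(k)}/c_n\to\infty$ for $k<k_0$. Apply (b).

\emph{Part 3.} On $\{\Xi\le c+1\}$, fact (a) applies for every $n$. The complement has probability at most $e^{-4c^2}$.

For a stationary ergodic trajectory, almost surely every cell of positive probability is visited infinitely often and no cell of probability zero is visited. Thus every observed window is recurrent, and $\cZ_{k_0}$ has full stationary measure. Theorems~\ref{thm:equiv} and~\ref{thm:stat} give $\Pi_n^{(k_0)}\le L\le c$ for large $n$, and $\Pi_n^{(k)}\to\infty$ for $k<k_0$. Apply (b). \qed

\subsection{Proof of Proposition~\ref{prop:learn}}

Condition on the training half. The martingale differences $\phi(Y_i)-g(Z_i^{(k_0)})$, restricted to the visits of a cell, are orthogonal and have second moments at most $1$. Hence the conditional expectation of $\tilde\Pi_n^{(k_0)}$ is at most $(n^{-1/2}+\varepsilon_{k_0})/r_n$, and $\tilde\Pi_n^{(k_0)}=O_p(1)$.

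Let $k<k_0$. Then $g-g_k$ is not almost surely zero. The cells of depth $k_0$ form nested countable partitions that generate the Borel sets, so one such cell $B$ has
\[
\chi:=\E\big[\mathbf 1_B(Z^{(k_0)})\{\phi(Y)-g_k(Z^{(k)})\}\big]\ne0 .
\]
Average the integrand over the transitions with $t_i\ge k_0$. This average converges in mean to $\chi$, by independence if $N\to\infty$ and by the mean ergodic theorem if $T\to\infty$. These transitions form a fraction $(T-k_0)/(T-1)\ge1/k_0$ of all $n$. Replacing $g_k$ by $\tilde g_k$ changes the average by a term whose norm has conditional expectation at most $\varepsilon_k=o_p(1)$. Therefore
\[
r_n\tilde\Pi_n^{(k)}\ge e^{-x_B}\|\chi\|/k_0-o_p(1).
\]
Since $c_n\to\infty$ and $c_nr_n\to0$, facts (a) and (b) apply to $\tilde\Pi$ with probability tending to one. \qed

\subsection{Proofs of Corollaries~\ref{cor:harris} and~\ref{cor:greedy}}

Both proofs use the standard splitting device. Suppose that a random window has conditional law $K\ge\delta\nu$ given the past, where $\delta$ is a constant. Using independent randomness, mark the window with probability $\delta\,d\nu/dK$, evaluated at its value. Given the past, it is then marked with probability $\delta$, and a marked value has law $\nu$. Successive marked values are therefore i.i.d.

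\emph{Corollary~\ref{cor:harris}.} Let $P$ be the kernel of the window chain and $\pi$ its invariant measure. We use three facts from \citet[Theorems 10.4.9, 5.2.2 and 17.1.7]{mt}.
\begin{itemize}
\item The measure $\pi$ is a maximal irreducibility measure.
\item There are a set $C$ with $\pi(C)>0$, an integer $r$, a constant $\delta>0$ and a probability $\mu$ such that $P^r(z,\cdot)\ge\delta\mu$ for all $z\in C$.
\item In the positive recurrent case, the frequency of visits to $C$ tends almost surely to $\pi(C)$, from any initial law.
\end{itemize}

Put $\nu=\sum_{j\ge1}2^{-j}\mu P^j$. Irreducibility gives $\pi\ll\nu$, so $\nu$ identifies the order. At a visit to $C$, draw an independent $G$ with $\Pr(G=j)=2^{-j}$, and inspect the window $r+G$ steps later. Its conditional law, averaged over $G$, dominates $\delta\nu$. Apply the splitting device, and start again at the next visit to $C$.

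Harris recurrence gives infinitely many attempts. Each uses at most $r+G+1$ visits to $C$ and succeeds with probability $\delta$. By the strong law of large numbers, the number of successes is eventually at least a constant multiple of the number of visits. The first $k_0$ entries of the marked windows give (H4), which proves part 1.

In the positive recurrent case $\liminf M_n/n>0$, and Theorem~\ref{thm:main} applies. With $N$ stationary trajectories there are two hidden samples. One lies in the first trajectory and has size at least a multiple of $T$ for large $T$. The other consists of the first $k_0$-window of each trajectory and has size $N$. Apply part 4 of Theorem~\ref{thm:stat} to the first when $T\ge N$ and to the second otherwise. Since $\max(N,T)\ge\sqrt n$, we get $\liminf\Pi_n^{(k)}/\log n>0$ for $k<k_0$. Conclude as in part 2 of Theorem~\ref{thm:main}. \qed

\medskip
\emph{Corollary~\ref{cor:greedy}.} Let $\nu$ be uniform on $\cX^{k_0}$. If $g$ were $\nu$-almost everywhere free of its oldest entry, Fubini's theorem and continuity would make it so everywhere. Thus $\nu$ identifies the order.

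Cut time into blocks of length $k_0$. Given the past, the law of block $j$ dominates $\delta_j\nu$, where $\delta_j=(\beta\epsilon_{jk_0})^{k_0}$. Splitting gives a hidden sample whose size is a sum of independent Bernoulli variables. Because the schedule is nonincreasing,
\[
\E M_n=\sum_{j\le n/k_0}\delta_j\ge\frac{\beta^{k_0}}{k_0}\Big(\sum_{t\le n}\epsilon_t^{k_0}-k_0\Big).
\]
If the series diverges, then $M_n/\E M_n\to1$ almost surely. By diagonalization, choose $c_n\to\infty$ with $c_n=o(\log\sum_{t\le n}\epsilon_t^k)$ for each of the countably many $k$ whose series diverges. Part 2 of Theorem~\ref{thm:main} applies.

For the converse, take distinct actions $a_0,a_1$, and let the greedy action always be $a_0$. In the first model all states are independent and uniform. In the second, the next state is uniform unless the last $k$ actions all equal $a_1$; in that case it has another fixed density bounded below. The orders are $1$ and $k$.

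Let $F$ be the event that $a_1$ is never played $k$ times in a row. The actions are independent with $\Pr(A_t=a_1)\le\epsilon_t/2$. Requiring that $a_1$ is not played up to a large time $t_0$ gives
\[
\Pr(F)\ge2^{-t_0}\Big(1-\sum_{t>t_0}\epsilon_t^k\Big)>0 .
\]
The two models can be coupled so that their data agree on $F$. For every estimator and every $n$, the two error probabilities then sum to at least $\Pr(F)$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Write $D=dk_0$. Choose $h=2^{-l}$ with $\Delta_M^{1/s}\le h<2\Delta_M^{1/s}$. Then
\[
h^s\le2\Delta_M,\qquad Mh^D\ge\frac{\log M}{\Delta_M^2},\qquad Mh^{2s+D}\le2^{2s+D}\log M .
\]

\emph{Part 1.} Take $z,z'$ with $|z-z'|_{k_0-1}=0$ and $\|g(z)-g(z')\|>Cc_n\Delta_M$. Let $B,B'$ be their cells of level $l$. For large $M$ we have $\Delta_M^2\le1/8$. By Chernoff's inequality, with probability at least $1-2/M$ both cells have at least $(\log M)/(2\Delta_M^2)$ visits. Their weights are $O(\log M)$. On this event, the denominator in \eqref{eq:lower} is therefore at most $C_1\Delta_M$, where $C_1$ depends only on $(s,d,k_0)$. The numerator is at least
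\[
Cc_n\Delta_M-2Lh^s\ge(C-4)c_n\Delta_M .
\]
Suppose also that $\Xi\le c_n+1$, which fails with probability at most $e^{-4c_n^2}$. Then $\Pi_n^{(k_0)}\le c_n$ and $\Pi_n^{(k_0-1)}\ge c_n\{(C-4)/C_1-3\}$. Fact (b) applies once $C>4+C_1(k_0+3)$.

\emph{Part 2.} We use the classical mixture over the position of one bump \citep{is}. Collect $M$ independent trajectories of $k_0$ transitions each, with uniform actions. Collect the remaining $n-k_0M$ transitions in one further trajectory, with all actions equal to $0$. In every model, the first $k_0$ states of each trajectory are independent and uniform. The last windows of the short trajectories are then i.i.d.\ uniform.

Under $P_0$ every state is uniform given the past. For each of the $h^{-D}$ cells $B\subset[0,1)^D$ of level $l$, let $P_B$ have transition density
\[
1+f_B(z)\psi(y),\qquad f_B(z)=\theta\,\mathrm{dist}_\infty(z,\R^D\setminus B)^s,\qquad\psi(y)=2y_1-1 .
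\]
Here $0<\theta\le\min(L_0,1)$ is chosen with $\theta^22^{2s+D}<D/(2s+D)$.

Under $P_B$, the function $g$ is a constant plus $f_B(z)\chi$, where $\chi=\int_{[0,1)^p}\phi\,\psi$ and $0<\|\chi\|\le1$. Hence $L\le L_0$. The bump vanishes whenever an action equals $0$. So the order is $k_0$, and
\[
\Delta(g)=\theta(h/2)^s\|\chi\|\ge\kappa\Delta_M,\qquad\kappa=\theta2^{-s}\|\chi\| .
\]
For the same reason, the long trajectory has the same law in all models.

Let $\Lambda_B=dP_B/dP_0$. Different bumps have product zero and $\int\psi=0$, so $\E_0\Lambda_B\Lambda_{B'}=1$ for $B\ne B'$. Also $\E_0\Lambda_B^2\le(1+\theta^2h^{2s+D})^M$. The $\chi^2$-divergence of the uniform mixture of the $P_B$ from $P_0$ is thus at most
\[
h^D\exp(\theta^2Mh^{2s+D})\le2^D\Big(\frac{\log M}{M}\Big)^{D/(2s+D)}M^{\theta^22^{2s+D}}\to0 .
\]
The total variation distance tends to zero as well, which proves the claim. \qed

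\subsection{Proof of Theorem~\ref{thm:limits}}

\emph{Part 1.} The action is constant, and all sums of bits are modulo $2$. Let $(b_t)_{t\in\mathbb Z}$ be i.i.d.\ fair bits. Independently of these and of each other, let $(\theta_{t,j})_{t\in\mathbb Z}$, $j\ge1$, be stationary chains of fair bits with
\[
\theta_{t+1,j}=\theta_{t,j}+\eta_{t+1,j}.
\]
The innovations $\eta_{t,j}$ are independent Bernoulli$(\alpha_j)$ variables, with $\alpha_j\le1/4$ to be chosen. Define
\[
u_{t,0}=b_{t-1}+\theta_{t,1},\qquad u_{t,j}=\theta_{t,j}+\theta_{t,j+1}\quad(j\ge1).
\]
The state is $S_t=(b_t,u_{t,0},u_{t,1},\dots)$. We identify a bit sequence $(s_j)_{j\ge1}$ with the real number $\sum_js_j4^{-j}$, and let the state space be the set of these numbers. Then
\begin{equation}\label{eq:dyn}
u_{t+1,0}=b_t+\theta_{t,1}+\eta_{t+1,1},\qquad u_{t+1,j}=u_{t,j}+\eta_{t+1,j}+\eta_{t+1,j+1}\quad(j\ge1).
\end{equation}

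\emph{The case where all $\alpha_j$ are positive.} Since $\theta_{t,1}=u_{t,0}+b_{t-1}$, \eqref{eq:dyn} expresses $S_{t+1}$ through $(S_t,S_{t-1})$ and fresh innovations. The order is therefore at most $2$. The bits $\theta_{t,1},b_t,u_{t,0},u_{t,1},\dots$ are independent and fair, because each involves a fair bit that is absent from its predecessors. So $u_{t+1,0}$ is fair given $S_t$. Given $(S_t,S_{t-1})$, it takes a known value with probability at least $3/4$. The order is exactly $2$.

If two windows agree in the first $J$ bits of both entries, then with common innovations the next states agree in their first $J$ bits. Two states that first differ at bit $J+1$ are at distance between $\frac23\,4^{-J-1}$ and $\frac43\,4^{-J-1}$. Hence the kernel is $2$-Lipschitz.

The process is a factor of a product of independent mixing processes, so it is ergodic. Every finite pattern of the $b$'s and $\theta$'s has positive probability, and hence so does every finite pattern of bits of consecutive states. A dyadic interval that meets the state space meets it in a set defined by finitely many bits. Thus every cell that meets $\cX^m$ has positive probability, and (H3) follows from ergodicity.

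\emph{The case where $\alpha_1,\dots,\alpha_J>0$ and $\alpha_j=0$ for $j>J$.} Call this law $P_J$, and condition on the constant bits $\zeta_j=\theta_{t,j}$, $j>J$. Now
\[
\theta_{t,1}=u_{t,1}+\dots+u_{t,J}+\zeta_{J+1},
\]
and $S_t$ is in one-to-one correspondence with $(b_t,b_{t-1},\theta_{t,1},\dots,\theta_{t,J})$. The conditional process is therefore a stationary, irreducible, aperiodic first-order chain on $2^{J+2}$ points. The hypothesis and dominated convergence over $\zeta$ give $P_J(\tilde k_n=1)\to1$.

\emph{The choice of the $\alpha_j$.} Put $\alpha_1=1/4$ and $n_0=0$. Given $\alpha_1,\dots,\alpha_J$, choose $n_J>n_{J-1}$ with $P_J(\tilde k_{n_J}=1)\ge1-2^{-J}$, and put $\alpha_{J+1}=2^{-J-1}/n_J$. Let $P$ be the law that uses all these positive $\alpha_j$.

Couple $P$ and $P_J$ through the same $b$'s, the same $\theta_{1,j}$ for all $j$, and the same innovations for $j\le J$. Their first $n_J$ transitions differ with probability at most $n_J\sum_{j>J}\alpha_j\le2^{-J}$. Hence $P(\tilde k_{n_J}=1)\ge1-2^{1-J}$, which proves part 1.

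\medskip
\emph{Part 2.} Let the states be $\pm1$ and the actions lie in $(-1,1)$. For an odd measurable function $f$ with $|f|\le1/2$, define $P_f$ as follows. Given the past, with $S_{t-1}=x$, the pair $(A_t,S_{t+1})$ has density
\[
p_f(a,y\mid x)=\{1+xf(a)\}\{1+yf(a)\}
\]
with respect to the uniform law. The first factor is the policy and the second is the kernel, so the order is $1$.

Let $w$ be an even, continuous, nonzero function with $|w|\le1/2$ and $wf=0$. Let $Q_{f,w}$ have density $p_f+xyw(a)^2$. Its kernel is $\{1+yf(a)+xyw(a)^2\}/2$, of order $2$. All these processes are stationary when $S_0$ and $S_1$ are independent and fair. They are uniformly ergodic because the densities are at least $1/4$. Over $n$ transitions,
\begin{equation}\label{eq:tv}
\|P_f-P_{f'}\|_{\mathrm{TV}}\le2n\|f-f'\|_1,
\end{equation}
where the norm refers to the uniform law on $(-1,1)$.

Suppose that $\tilde k_n$ is consistent over the stated class. Start with $f_0=0$ and $n_0=1$. At stage $j\ge1$, let $w_j$ be the even tent function on $2^{-j}\le|a|\le2^{1-j}$ with height $2^{-j}/n_{j-1}$. Put $Q_j=Q_{f_{j-1},w_j}$, and choose $n_j>n_{j-1}$ with $Q_j(\tilde k_{n_j}=2)\ge1-2^{-j}$.

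Let $\sigma$ be the odd function that takes independent fair signs on $K$ equal subintervals of $(0,1)$. The average of $p_{f_{j-1}+\sigma w_j}$ over $\sigma$ is $p_{f_{j-1}}+xyw_j^2$. When $|A_1|,\dots,|A_{n_j}|$ lie in distinct subintervals, the signs involved are independent. On that event, the averaged joint density equals the joint density under $Q_j$. The event has $Q_j$-probability tending to one as $K\to\infty$. So for some $K$ and some realization of $\sigma$,
\[
P_{f_{j-1}+\sigma w_j}(\tilde k_{n_j}=2)\ge1-2\cdot2^{-j}.
\]
Approximate $\sigma$ in $L^1$ by a continuous odd function $\sigma'$ with $|\sigma'|\le1$, and put $f_j=f_{j-1}+\sigma'w_j$. By \eqref{eq:tv}, we can arrange that $P_{f_j}(\tilde k_{n_j}=2)\ge1-3\cdot2^{-j}$.

The $f_j$ converge uniformly to a uniformly continuous odd function $f$, with $|f|\le1/2$ and $\|f-f_j\|_\infty\le2^{-j-1}/n_j$. By \eqref{eq:tv}, $P_f(\tilde k_{n_j}=2)\ge1-4\cdot2^{-j}$ for every $j$. Since $P_f$ has order $1$, this contradicts consistency. \qed

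\end{document}
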